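# Minimax Learning of Submanifold Integrals in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gao (2025) show that, for $s>m/2$, the integral of an $s$-smooth regression function of $d$ covariates over an $m$-dimensional submanifold has minimax rate $n^{-s/(2s+d-m)}$. We determine how far this rate can be improved when the submanifold is drawn at random, independently of the regression function, and then revealed. Weights are nonnegative. No way of drawing a uniformly regular submanifold beats $n^{-(2s+m)/(4s+2d)}$. Suppose that the covariate density is known or $s>\sqrt{md}/2$, and that positions have a bounded density. Then this faster rate is attained for every smooth submanifold and weight under a random rigid motion. For random hyperplanes, and for random translates of a hypersurface with nonzero Gaussian curvature, we find the minimax error up to constants at every confidence level from $3/4$ to $1-1/n$. The same formula holds for the treated share under a random linear cost, when level sets are regular and $s>(d+1)/2$. Under translation alone, a Fourier formula gives the rate for linear integrals over every shape, up to logarithms. Flat sets gain no power of $n$, and the exponent for the moment curve has $d-2$ elbows.

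## 1 Introduction

Boundary treatment effects, first-order conditions for assignment rules and derivatives of treated shares are all integrals over sets of Lebesgue measure zero, the *thin sets* of Khan and Tamer (2010). Chen and Gao (2025) develop a general theory for such parameters. For a regression function $h_0$ of Hölder smoothness $s$ on $[0,1]^d$ and an $m$-dimensional submanifold $\mathcal M$, they study

$$
L(h_0)=\int_{\mathcal M}h_0w\,d\mathcal H^m,\qquad \Gamma(h_0)=\int_{\mathcal M}\phi(h_0(x),x)w\,d\mathcal H^m,\qquad V(h_0)=\int 1\{h_0\ge0\}w\,dx .
$$

They prove the minimax lower bound

$$
r_n^*=n^{-\frac{s}{2s+d-m}},
$$

with $m=d-1$ for $V$. Their estimators attain it when $s>m/2$, or when $s\ge(d+1)/2$ in the case of $V$.

For one given submanifold this rate cannot be improved. Their lower bound, however, perturbs $h_0$ by a ridge that follows $\mathcal M$ along its whole extent, and another submanifold needs another ridge. This paper asks how many submanifolds a single regression function can make hard at once.

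We let the thin set have a random *position* $U$, whose law does not depend on $h_0$. The researcher sees $U$ and estimates the integral over the realized set. Let $\mathcal E_n(\alpha)$ be the smallest error that can be guaranteed for every $h_0$ with probability $1-\alpha$, the probability being taken over the data and the position. Weights are nonnegative throughout. Our upper bounds require a bounded density for $U$, and either a known covariate density or $s>\sqrt{md}/2$.

We first find the limit to any improvement. For uniformly regular thin sets, no law of $U$ gives a rate faster than

$$
r_n^\circ=n^{-\frac{2s+m}{4s+2d}} .
$$

Every smooth submanifold with a smooth weight attains this rate under a random rigid motion. For hypersurfaces the loss relative to $n^{-1/2}$ falls from $n^{1/(4s+2)}$ to $n^{1/(4s+2d)}$, so the exponent improves as covariates are added.

Our main result measures the exceptional positions exactly. Write $\ell=\log(1/\alpha)$. For random hyperplanes, and for random translates of a hypersurface with nonzero Gaussian curvature,

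$$
\mathcal E_n(\alpha)\asymp r_n(\alpha):=\min\left\{\Big(\frac{\ell}{n}\Big)^{\frac{s}{2s+d-m}},\ \ \alpha^{-\frac{d-m}{4s+2d}}\Big(\frac{\ell}{n}\Big)^{\frac{2s+m}{4s+2d}}\right\}
\tag{1}
$$

uniformly over $1/n\le\alpha\le1/4$. Confidence therefore has a polynomial price, even with Gaussian errors. Up to logarithms, $r_n^*$ becomes the correct rate only when $\alpha\lesssim n^{-m/(2s+d-m)}$.

Formula (1) also holds for an unknown thin set. We prove it for the share of individuals whose benefit $h_0(x)$ exceeds a random linear cost, when level sets are regular and $s>(d+1)/2$. At fixed $\alpha$, the rate $r_n^\circ$ holds for $s>\max\{1,(d-1)/2\}$ with no condition on the level sets.

Finally, when only the location is random, sets of equal dimension can have different rates. We give a formula for the rate of $L$ for every shape, up to logarithms, and evaluate it for flat sets and for the moment curve.

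### Related Literature

The closest work is Chen and Gao (2025). Qiao (2021), Cattaneo, Titiunik and Yu (2025) and Chen, Chen and Gao (2025) obtain the same codimension-based rate for surface integrals, boundary discontinuity designs and treated shares. Munch and Gerds (2026) study the share as a function of a constant threshold. Our cost model also varies the slope, which is the source of the gain.

The cancellation we use is classical. It underlies Kendall's (1948) theorem on lattice points in a randomly placed oval and the smoothing property of the Radon transform (Natterer, 1986). The rate $r_n^\circ$ is that of estimation in a norm of order $-m/2$; see Uppal, Singh and Póczos (2019) and Niles-Weed and Berthet (2022). At fixed $\alpha$, our upper bound for $L$ combines these ideas. We know of no earlier version of (1), of the results for $V$, or of the rates in Section 5.

The quantity $\mathcal E_n(\alpha)$ is a minimax quantile, as in Ma, Verchand and Samworth (2024). Its lower bound adapts the sparse priors of Donoho and Johnstone (1994) to heavily overlapping ridges. The estimators use medians of blocks (Nemirovsky and Yudin, 1983) and smoothed indicators (Horowitz, 1992). Section 5 selects frequencies in the spirit of Pinsker (1980). Its analysis of curves follows Arkhipov, Chubarikov and Karatsuba (1979) and Brandolini et al. (2007).

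**Organization of the Paper.** Section 2 gives the setup and examples. Section 3 states the lower bounds, and Section 4 presents estimators that attain them. Section 5 treats translations of an arbitrary shape. All proofs are in the Appendix.

## 2 Setup and Examples

### 2.1 Setup

Fix $1\le m<d$ and $s>0$. Let $\mathcal X=[0,1]^d$, $\mathcal X_1=[1/8,7/8]^d$ and $\mathcal X_0=[1/4,3/4]^d$. The Hölder ball $\Lambda^s_B$ consists of functions on $\mathcal X$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, the highest ones being Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. We write $\mathcal Ff(\xi)=\int e^{-i\xi'x}f(x)dx$, and likewise for measures.

Positive constants $c,C$ depend only on the fixed ingredients of the model. They do not depend on $n$, $h_0$, the position or, unless $\alpha$ is declared fixed, on $\alpha$. All statements are for sufficiently large $n$.

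**Assumption 1 (Data).** The pairs $(Y_i,X_i)_{i\le n}$ are i.i.d. The density $p_0$ of $X_i$ on $\mathcal X$ satisfies $0<\underline p\le p_0\le\bar p$. Moreover $h_0=\mathbb E[Y_i\mid X_i=\cdot]\in\Lambda^s_B$ and $\mathrm{Var}(Y_i\mid X_i)\le\sigma^2$, where $\sigma>0$.

The next assumption is used only for upper bounds.

**Assumption 2 (Covariate Density).** Either $p_0$ is known or $s>\sqrt{md}/2$.

The position $U$ is observed, is independent of the data, and has a fixed law. For a family of functionals $\theta_u$, define

$$
\mathcal E_n(\alpha)=\inf\Big\{\epsilon:\ \text{some }\hat\theta\text{ satisfies }\sup_P\Pr\big(|\hat\theta-\theta_U(h_0)|>\epsilon\big)\le\alpha\Big\}.
$$

Here $\hat\theta$ is a function of the data and $U$, and $P$ ranges over the admissible data distributions.

**Assumption 3 (Uniformly Regular Thin Sets).** For each $u$, $\mu_u=w_u\mathcal H^m|_{\mathcal M_u}$ is a known nonnegative measure of mass at least $c_0>0$ on a compact set $\mathcal M_u\subset\mathcal X_0$. For $0<r\le1$, every ball of radius $r$ has $\mu_u$-measure at most $C_0r^m$, and $C_0r^{-m}$ such balls cover $\mathcal M_u$.

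We put

$$
L_u(h)=\int h\,d\mu_u,\qquad \Gamma_u(h)=\int\phi(h(x),x)\,d\mu_u(x),
$$

where $\phi$ is known and $C^\infty$. Its derivative in the first argument is $\phi_1$.

The next two conditions say, respectively, that the position does not vary too richly and that it varies enough.

**Assumption 4 ($d$ Parameters).** With probability at least $c_0$, $\mathcal M_U$ is contained in a member of a fixed family of compact sets $N_v$, indexed by a cube $\mathcal V\subset\mathbb R^d$. For $0<r\le1$ this family satisfies:

1. $C_0r^{-m}$ balls of radius $r$ cover each $N_v$;
2. $N_v$ and $N_{\tilde v}$ are within Hausdorff distance $C_0|v-\tilde v|$;
3. for every $x$, the set $\{v:\mathrm{dist}(x,N_v)\le r\}$ has volume at most $C_0r^{d-m}$.

**Assumption 5 (Averaging).** For every continuous, compactly supported $f$,

$$
\mathbb E\Big|\int f\,d\mu_U\Big|^2\le C_0\int|\mathcal Ff(\xi)|^2(1+|\xi|)^{-m}d\xi .
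$$

### 2.2 Motivating Examples

In Examples 1–3 the weight is nonnegative, $C^\infty$ and not identically zero, and the possible positions keep $\mu_u$ inside $\mathcal X_0$.

**Example 1 (Linear Eligibility Rules).** The thin set is the part in $\mathcal X_0$ of the hyperplane $x_d=u_0+u_1'x_{-d}$, with a fixed weight $w$ supported in $\mathcal X_0$. The vector $U$ has a bounded density on a compact set of rules whose hyperplanes meet $\{w>0\}$. If $h_0$ is a conditional treatment effect, $L_u(h_0)$ aggregates the effects at the margin of rule $u$.

**Example 2 (A Curved Boundary with a Random Center).** Take a compact $C^\infty$ hypersurface without boundary and with nowhere vanishing Gaussian curvature, such as the circle in Chen and Gao's first simulation. Translate it, with its weight, by a vector $U$ that has a bounded density.

**Example 3 (Any Shape with a Random Orientation).** Take any $C^\infty$ submanifold of dimension $m$ without boundary, and a compactly supported weight on it. Move the resulting measure by a random rigid motion whose law has a bounded density with respect to Haar measure.

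**Lemma 1.** *Examples 1–3 satisfy Assumptions 3 and 5. Examples 1 and 2 also satisfy Assumption 4.*

**Example 4 (Treated Share under a Linear Cost).** Treating type $x$ costs $c_u(x)=u_0+u_1'x$. The weighted share of types worth treating is

$$
V_u(h_0)=\int1\{h_0(x)\ge c_u(x)\}\,w(x)\,dx .
$$

Here $m=d-1$, and the thin set $\{h_0=c_u\}$ is unknown.

**Assumption 6 (Linear Costs).**

(a) The weight $w\ge0$ is $C^\infty$ and supported in $\mathcal X_0$. The vector $U$ has a bounded density on a compact set $\mathcal U\subset\mathbb R^{d+1}$ on which $u_1\ne0$. For some constant $h_*\in(-B,B)$, each hyperplane $\{c_u=h_*\}$, $u\in\mathcal U$, meets $\{w>0\}$.

(b) For a fixed $0<\kappa<\min_{\mathcal U}|u_1|$, we have $|h_0-c_u|+|\nabla h_0-u_1|\ge\kappa$ on $\mathcal X$ for all $u\in\mathcal U$.

The condition involving $h_*$ is used only in the lower bounds. Part (b) is a regular level set condition, uniform in the cost.

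## 3 Minimax Lower Bounds

We consider two cases under Assumption 1.

- **Case 1:** Assumption 3 holds, and $\theta_u=L_u$, or $\theta_u=\Gamma_u$ with $\phi_1(0,\cdot)>0$ on $\mathcal X$.
- **Case 2:** Assumption 6(a) holds, $s>1$ and $\theta_u=V_u$. Assumption 6(b) may or may not be imposed.

Both bounds hold even when $p_0$ is known and the errors are $N(0,\sigma^2)$.

**Theorem 1 (Limit to the Gain from Random Position).** *In Cases 1 and 2, $\mathcal E_n(\alpha)\ge c\,r_n^\circ$ for all $\alpha\le1/4$. In Case 1 the law of $U$ is arbitrary.*

To see where the rate comes from, cut $\mathcal X$ into cubes of side $b=n^{-1/(2s+d)}$. The data leave an uncertainty of order $b^s$ about $h_0$ on each cube. A thin set crosses about $b^{-m}$ cubes, and the average of that many independent errors has size $b^{s+m/2}=r_n^\circ$.

**Theorem 2 (Exceptional Positions).** *In Case 1 under Assumption 4, and in Case 2,*

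$$
\mathcal E_n(\alpha)\ge c\,r_n(\alpha)\qquad\text{for all }1/n\le\alpha\le1/4 .
$$

The prior puts a ridge of random sign along a fraction of order $\alpha$ of all positions. Many ridges may pass through one point. We clip their sum, which keeps $h_0$ in the Hölder ball without a logarithmic loss. Clipping is monotone, so adding one ridge still moves the corresponding integral.

The relevant width, here and in the next section, is

$$
b=\max\Big\{(\ell/n)^{\frac1{2s+d-m}},\ (\alpha\ell/n)^{\frac1{2s+d}}\Big\}.
$$

Direct substitution gives

$$
r_n(\alpha)=\sqrt{\frac{\ell}{nb^{d-m}}}=b^s\min\Big\{1,\sqrt{b^m/\alpha}\Big\}\ \ge\ r_n^\circ .
\tag{2}
$$

## 4 Rate-Optimal Estimation

The estimators use $s$ and $\alpha$ as inputs. They are built from an estimator of full-dimensional integrals. Let $\delta_n=0$ if $p_0$ is known and $\delta_n=(\log^2n/n)^{s/d}$ otherwise. Assumption 2 gives $\delta_n=o(r_n^\circ)$.

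**Lemma 2 (First Stage).** *Let Assumption 1 hold and fix $A>0$. For $n^{-A}\le\alpha'\le1/4$ and bounded $f$, there is a statistic $\hat I(f)$, computed from half of the sample, such that with probability at least $1-\alpha'$,*

$$
\Big|\hat I(f)-\int fh_0\Big|\le C\Big(\|f\|_2\sqrt{\log(1/\alpha')/n}+\|f\|_1\delta_n\Big).
\tag{3}
$$

*Let $a=(\log n/n)^{1/(2s+d)}$. The other half yields a pilot $\hat h\in\Lambda^s_B$ such that, with probability at least $1-n^{-2}$, $|\hat h-h_0|\le Ca^s$ on $\mathcal X_1$. If $s>1$, then also $|\nabla\hat h-\nabla h_0|\le Ca^{s-1}$ there.*

Unless stated otherwise we take $\alpha'=\alpha/4$. Fix an even $C^\infty$ kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s+d\rceil$. Write $K_b(t)=K(t/b)/b$ and $\mathbf K_b(x)=\prod_jK_b(x_j)$.

### 4.1 Estimation of $L_u(h_0)$ and $\Gamma_u(h_0)$

With $f_u=\mathbf K_b*\mu_u$, define

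$$
\hat L_u=\hat I(f_u),\qquad
\hat\Gamma_u=\int f_u\big[\phi(\hat h,\cdot)-\phi_1(\hat h,\cdot)\hat h\big]+\hat I\big(f_u\phi_1(\hat h,\cdot)\big).
$$

**Theorem 3 (Known Thin Sets).** *Let Assumptions 1, 2, 3 and 5 hold. For $\Gamma_u$ assume also $s>m/2$. Then for $1/n\le\alpha\le1/4$, the errors of $\hat L_U$ and $\hat\Gamma_U$ are each at most $Cr_n(\alpha)$ with probability at least $1-\alpha$, uniformly in $P$.*

### 4.2 Estimation of $V_u(h_0)$

Let $V^b_u(h)=\int K_b(t)V_{(u_0+t,u_1)}(h)\,dt$ be the share with a smoothed indicator. With $f_u=K_b(\hat h-c_u)w$, define

$$
\hat V_u=V_u^b(\hat h)+\hat I(f_u)-\int f_u\hat h .
$$

**Theorem 4 (Upper Contour Integrals).** *Let Assumptions 1 and 6(a) hold.*

1. *Suppose $s>(d+1)/2$ and Assumption 6(b) holds; $p_0$ may be unknown. Then for $1/n\le\alpha\le1/4$, the error of $\hat V_U$ is at most $Cr_n(\alpha)$ with probability at least $1-\alpha$, uniformly in $P$.*
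2. *Suppose only that $s>\max\{1,m/2\}$ and Assumption 2 holds. Then $\mathcal E_n(\alpha)\le Cr_n^\circ$ for each fixed $\alpha\in(0,1/4]$.*

Combining these results with Lemma 1 and Section 3 gives the following.

**Corollary 1 (Minimax Errors).** *Let Assumptions 1 and 2 hold. For $\Gamma_u$ assume $s>m/2$ and $\phi_1(0,\cdot)>0$.*

1. *Formula (1) holds, uniformly over $1/n\le\alpha\le1/4$, for $L_u$ and $\Gamma_u$ in Examples 1 and 2, and for $V_u$ under the conditions of Theorem 4(1).*
2. *For fixed $\alpha\in(0,1/4]$, $\mathcal E_n(\alpha)\asymp r_n^\circ$ for $L_u$ and $\Gamma_u$ in Example 3, and for $V_u$ under the conditions of Theorem 4(2).*

The gain can also be stated for a fixed position.

**Corollary 2 (Almost Every Position).** *Under the conditions of Theorem 3 or 4(1), take $\alpha'=1/n$ and let $b$ be the power of two nearest to $n^{-1/(2s+d)}$. For each fixed $P$ and almost every $u$ under the law of $U$, the estimation error at $u$ is $O_p(r_n^\circ\log n)$.*

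**Remark 1.** The exceptional positions depend on $h_0$. If a boundary may be aligned with irregularities of $h_0$, the relevant rate remains $r_n^*$. We do not determine the minimax rate for unknown $p_0$ when $s\le\sqrt{md}/2$. Nor do we claim that the dependence on $\alpha$ in Theorem 3 is sharp in Example 3, where the position can have more than $d$ parameters.

## 5 Random Location and the Role of Shape

Let $\mu_u$ be the translate of a fixed measure $\mu$ by $u$, and drop Assumption 5. Define

$$
\rho_n^2=\frac1n\max\Big\{\sum_{\xi\in S}|\mathcal F\mu(2\pi\xi)|^2:\ R\ge1,\ \ S\subset\mathbb Z^d\cap\{|\xi|\le R\},\ \ \#S\le nR^{-2s}\Big\}.
$$

An $s$-smooth function can keep about $nR^{-2s}$ frequencies of size $R$ at the noise level. The maximum places them where $\mu$ is most sensitive.

**Theorem 5 (Rate for an Arbitrary Shape).** *Let Assumptions 1–3 hold for the translates $\mu_u$, let $U$ have a bounded density, and let $\theta_u=L_u$. For fixed $\alpha\in(0,1/4]$,*

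$$
c\,\rho_n/\sqrt{\log n}\le\mathcal E_n(\alpha)\le C\rho_n\sqrt{\log n}.
$$

**Corollary 3 (Flat and Twisted Sets).** *Under the conditions of Theorem 5:*

1. *If $\mu$ is carried by an affine $m$-plane, then $\mathcal E_n(\alpha)=r_n^*\,n^{o(1)}$.*
2. *If $\mu$ is arc length on $\gamma(t)=\frac14(t,t^2,\dots,t^d)$, $0\le t\le1$, then $\mathcal E_n(\alpha)=n^{-\beta+o(1)}$, where*

$$
\beta=\min_{2\le k\le d}\beta_k,\qquad \beta_k=\frac{ks+1}{2ks+kd+1-k(k-1)/2}.
$$

Cross-multiplication shows that $\beta_{k+1}<\beta_k$ exactly when

$$
s<\frac{2(d-k)}{(k-1)(k+2)} .
$$

These thresholds decrease in $k$, so the exponent has $d-2$ elbows as $s$ ranges over $(0,\infty)$. Since $n^{-\beta_2}=r_n^\circ$, the translated moment curve reaches the exponent of Theorem 1 exactly when $s\ge(d-2)/2$.

# Appendix

## A Proof of Lemma 1

Assumption 3 follows from compactness, taking $\mathcal M_u$ to be the support of $\mu_u$.

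**Assumption 4.** For translates take $N_v=\mathcal M+v$. The set in condition 3 lies in a reflected $r$-neighborhood of $\mathcal M$, which has volume at most $Cr^{d-m}$.

For hyperplanes take $N_v=\{(z,v_0+v_1'z):z\in[0,1]^{d-1}\}$, with $v\in[-d,d]^d$. Conditions 1 and 2 are immediate. Condition 3 holds because, given $v_1$, it confines $v_0$ to an interval of length $Cr$. Every hyperplane is a graph with slopes in $[-1,1]$ over one of the $d$ coordinate hyperplanes. Hence any random hyperplane section of $\mathcal X_0$ belongs to one of $d$ such families with probability at least $1/d$.

**Assumption 5, Example 1.** Let $\|f\|_-^2$ denote the integral on the right of Assumption 5. This is a Sobolev norm of order $-m/2$, and multiplication by $w$ is bounded in it.

Up to a bounded factor, $\int f\,d\mu_u$ equals $\int(fw)(z,u_0+u_1'z)dz$. The Fourier transform of the latter in $u_0$ is $\mathcal F(fw)(-\tau u_1,\tau)$. By Plancherel's theorem,

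$$
\mathbb E\Big|\int f\,d\mu_U\Big|^2\le C\int_{|u_1|\le C}\int|\mathcal F(fw)(-\tau u_1,\tau)|^2d\tau\,du_1 .
$$

On $|\tau|\ge1$, the substitution $\xi=(-\tau u_1,\tau)$ has Jacobian $|\tau|^{m}\asymp|\xi|^m$, which gives the bound $C\|fw\|_-^2$. On $|\tau|<1$, duality against the smooth function $we^{-i\xi'x}$ gives $|\mathcal F(fw)(\xi)|\le C\|f\|_-$.

**Example 2.** A smooth density on a compact smooth hypersurface with nonvanishing Gaussian curvature satisfies $|\mathcal F\mu(\xi)|\le C(1+|\xi|)^{-(d-1)/2}$ (Stein, 1993, Ch. VIII, §3). Apply Plancherel's theorem in $u$.

**Example 3.** After Plancherel's theorem in the translation and averaging over rotations, it suffices to show

$$
\int_{\mathbb S^{d-1}}|\mathcal F\mu(R\omega)|^2d\omega\le CR^{-m}.
\tag{4}
$$

By a partition of unity we may assume that $\mu$ lives in a small chart $\varphi$. Write $\varphi(t)-\varphi(\tilde t)=J(t,\tilde t)(t-\tilde t)$, where $J$ is the average of $D\varphi$ along the segment. Put $z=(J'J)^{1/2}(t-\tilde t)\in\mathbb R^m$. Then $|z|=|\varphi(t)-\varphi(\tilde t)|$, and $(t,\tilde t)\mapsto(z,\tilde t)$ is a diffeomorphism when the chart is small.

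Expand the square in (4). The integral over $\omega$ depends only on $|z|$, so for some $G\in C_c^\infty(\mathbb R^m)$ the left side equals

$$
\int\!\!\int e^{-iR\omega'(z,0)}G(z)\,dz\,d\omega=\int\mathcal FG(R\omega_1,\dots,R\omega_m)\,d\omega .
$$

The function $\mathcal FG$ decays rapidly, and $\{|(\omega_1,\dots,\omega_m)|\le r\}$ has spherical measure at most $Cr^m$. This proves (4). ∎

## B Proofs of the Results in Section 3

Fix an admissible $p_0$ and take $N(0,\sigma^2)$ errors. In Case 2, subtract $h_*$ from $Y$ and $u_0$ and reduce $B$ by $|h_*|$, so that $h_*=0$. Then put $\mathcal M_u=\{c_u=0\}\cap\mathcal X_0$ and $\mu_u=w\mathcal H^m|_{\mathcal M_u}$. Assumption 3 holds by compactness, and Assumption 4 holds by Appendix A.

Let $b=b_n\to0$, and let $Q$ range over the half-open grid cubes of side $b$ that meet $\mathcal X_0$. Let $\psi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, equal to one on the concentric cube $3Q$ and zero outside $5Q$. For a real vector $z=(z_Q)$ define

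$$
h_z=c_1b^s\sum_Q\chi(z_Q)\psi_Q,\qquad \chi(t)=\max\{-1,\min\{t,1\}\}.
$$

The supports have bounded overlap, so $h_z\in\Lambda_B^s$ for all $z$ if $c_1$ is small. In Case 2, $|\nabla h_z|\le Cb^{s-1}\to0$, so Assumption 6(b) holds too. Let $P_z$ be the law of the sample under $h_z$.

Call $z$ *good for $u$* if the cubes with $|z_Q|\le1/2$ carry at least half the mass of $\mu_u$. For a random vector $Z$, two applications of Markov's inequality give

$$
\max_Q\mathbb EZ_Q^2\le1/160\quad\Longrightarrow\quad\Pr(Z\text{ is good for }u)\ge19/20 .
\tag{5}
$$

**Lemma 3.** *Let $T$ be a set of at most $Cb^{-m}$ cubes that includes all those meeting $\mathcal M_u$. Let $0<\lambda\le1/2$ and $\tilde z=z+\lambda1_T$. Then*

$$
\mathrm{KL}(P_{\tilde z},P_z)\le Cn\lambda^2b^{2s+d-m}.
$$

*If $z$ is good for $u$, then $\theta_u(h_{\tilde z})-\theta_u(h_z)\ge c\lambda b^s$.*

*Proof.* We have $0\le h_{\tilde z}-h_z\le C\lambda b^s$, and the difference vanishes outside a set of volume $Cb^{d-m}$. This gives the first claim.

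If $Q\in T$ and $|z_Q|\le1/2$, then $h_{\tilde z}-h_z\ge c_1\lambda b^s$ on $3Q$. The second claim follows in Case 1, because $\phi_1\ge c$ on the shrinking range of these functions.

In Case 2, let $x\in\mathcal M_u$ lie in such a cube. Put $\nu=u_1/|u_1|$ and $g(t)=(h_z-c_u)(x+t\nu)$. Since $s>1$, we have $g(-b)>0$ and $g(b)<-c_1\lambda b^s$. Also $|g'|\le C$. Hence the set

$$
\{|t|\le b:\ -c_1\lambda b^s\le g(t)<0\}
$$

has length at least $c\lambda b^s$. The corresponding points lie in $3Q$, so they are treated under $h_{\tilde z}$ and untreated under $h_z$. Their weight is at least $w(x)-Cb$, and no point switches the other way. Integrating over $x$ proves the claim. ∎

**Lemma 4.** *Consider any family of data laws $P_z$, a parameter $\theta(z)$ and a prior $Z\sim N(0,\varsigma^2I)$. Suppose a vector $v$ satisfies*

$$
\frac{|v|^2}{2\varsigma^2}+\sup_z\mathrm{KL}(P_{z+v},P_z)\le\frac1{50},\qquad\Pr\big(\theta(Z+v)-\theta(Z)>2\epsilon\big)\ge\frac{19}{20}.
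$$

*Then every estimator errs by more than $\epsilon$ with Bayes probability at least $2/5$.*

*Proof.* Let $\mathbb P$ be the joint law of $Z$ and the data. Under $\tilde{\mathbb P}$, draw $Z\sim N(-v,\varsigma^2I)$ and draw the data from $P_{Z+v}$. By the chain rule and Pinsker's inequality, the total variation distance between these laws is at most $1/10$.

Let $E=\{|\hat\theta-\theta(Z)|>\epsilon\}$ and $\tilde E=\{|\hat\theta-\theta(Z+v)|>\epsilon\}$. Then $\tilde{\mathbb P}(\tilde E)=\mathbb P(E)$ and $\mathbb P(E\cup\tilde E)\ge19/20$. Hence $2\mathbb P(E)\ge17/20$. ∎

**Proof of Theorem 1.** Take $b=n^{-1/(2s+d)}$ and independent $Z_Q\sim N(0,1/160)$. Given $u$, let $T$ be the set of cubes meeting $\mathcal M_u$, and put $v=\lambda1_T$ with $\lambda=c_2b^{m/2}$.

Both $|v|^2$ and the divergence in Lemma 3 are at most $Cc_2^2$. For small $c_2$, (5) and Lemmas 3 and 4 show that the error at $u$ exceeds $cb^{s+m/2}=cr_n^\circ$ with Bayes probability at least $2/5$. The prior does not depend on $u$. We may therefore integrate over $u$ and bound the prior average by the supremum over $P$. ∎

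**Proof of Theorem 2.** For $\alpha>c_0/128$ the claim follows from Theorem 1. Otherwise put $q=32\alpha/c_0\le1/4$, so that $\log(1/q)\ge c\ell$. Take $b$ as in (2) and

$$
\lambda=c_2\min\{1,\sqrt{b^m/\alpha}\}.
$$

Then $\lambda b^s=c_2r_n(\alpha)$ and $n\lambda^2b^{2s+d-m}=c_2^2\ell$.

*The prior.* Partition $\mathcal V$ into congruent cubes $\mathcal V_j$ with side between $b$ and $2b$. Let $T_j$ be the set of grid cubes that meet some $N_v$ with $v\in\mathcal V_j$. Conditions 1 and 2 of Assumption 4 give $\#T_j\le Cb^{-m}$.

If $Q\in T_j$, its center is within $Cb$ of $N_v$ for every $v\in\mathcal V_j$. By condition 3, each $Q$ therefore belongs to at most $Cb^{d-m}/b^d=Cb^{-m}$ of the sets $T_j$.

Let the $\eta_j$ be independent, equal to $1$ and $-1$ with probability $q$ each, and equal to $0$ otherwise. The prior is $h_Z$ with

$$
Z=\lambda\sum_j\eta_j1_{T_j}.
$$

*The error at one position.* Fix $u$ such that $\mathcal M_u\subset N_v$ for some $v\in\mathcal V_j$. Let $Z^0$ be $Z$ with the $j$th term removed. Then

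$$
\mathbb E(Z^0_Q)^2\le C\lambda^2qb^{-m}\le Cc_2^2 .
$$

For small $c_2$, (5) shows that $Z^0$ is good for $u$ with probability at least $19/20$.

Condition on a good $Z^0$, and let $P_0,P_1$ be the data laws for $\eta_j=0,1$. By Lemma 3, the two values of $\theta_u$ differ by more than $2\epsilon$, where $\epsilon=cr_n(\alpha)$. For small $c_2$ the same lemma gives $\mathrm{KL}(P_1,P_0)\le\frac12\log(1/q)$.

Let $E$ be the event that the estimate is within $\epsilon$ of the value for $\eta_j=1$. If $P_1(E)\le1/2$, the conditional error probability is at least $q/2$. Otherwise the data processing inequality

$$
\mathrm{KL}(P_1,P_0)\ge P_1(E)\log\frac1{P_0(E)}-\log2
$$

gives $P_0(E)\ge q/4$. The conditional error probability is then at least $(1-2q)q/4\ge q/8$.

Thus the Bayes error probability at $u$ is at least $q/16$. Such positions have probability at least $c_0$, and the prior does not depend on $u$. The overall error probability is therefore at least $c_0q/16=2\alpha$. ∎

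## C Proofs of the Results in Section 4

### C.1 Proof of Lemma 2

From $n'$ observations we first construct a random linear functional $\tilde I$ and a random function $\bar h$ such that

$$
\mathbb E\Big|\tilde I(f)-\int f\bar h\Big|^2\le\frac{C\|f\|_2^2}{n'},\qquad \mathbb E\|\bar h-h_0\|_\infty^2\le C\Big(\frac{\log n'}{n'}\Big)^{2s/d}.
\tag{6}
$$

If $p_0$ is known, let $\tilde I(f)$ be the sample mean of $f(X_i)Y_i/p_0(X_i)$, and take $\bar h=h_0$.

Otherwise partition $\mathcal X$ into cubes of side $a_0$, where $n'a_0^d$ is a large multiple of $\log n'$. On each cube use a Lebesgue-orthonormal basis of the polynomials of degree less than $s$. Products of basis functions have sup norm and variance at most $Ca_0^{-d}$. By Bernstein's inequality, all empirical Gram matrices have spectrum in $[\underline p/2,2\bar p]$, except with probability at most $(n')^{-2s/d}$.

On this event let $\tilde h$ be the piecewise least squares fit, and off it let $\tilde h=0$. Put $\tilde I(f)=\int f\tilde h$, and let $\bar h$ be the conditional mean of $\tilde h$ given the covariates. The coefficient vector has conditional covariance at most $CI/n'$, which gives the first bound in (6).

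On the same event each cube contains at most $Cn'a_0^d$ observations. The Taylor remainder of $h_0$ is $O(a_0^s)$, so its least squares fit has coefficient norm $O(a_0^{s+d/2})$ and sup norm $O(a_0^s)$. This gives the second bound.

Now split a half-sample into $\lceil8\log(1/\alpha')\rceil$ equal blocks, and let $\hat I(f)$ be the median of the block values $\tilde I(f)$. By (6), each block satisfies (3) with probability at least $3/4$. Hoeffding's inequality gives (3) for the median.

For the pilot, apply (3) on the other half to $f=\mathbf K_a(x-\cdot)$. Let $x$ range over a grid in $\mathcal X_1$ of mesh $a^{\max\{1,s\}}$, and take $\alpha'=n^{-A}$ with $A$ large. With probability at least $1-n^{-2}$, all these estimates are within $Ca^s$ of $h_0(x)$.

Let $\hat h$ minimize the largest discrepancy on the grid over a finite sup-norm $a^s$-net of $\Lambda^s_B$. Then $|\hat h-h_0|\le Ca^s$ on $\mathcal X_1$. The gradient bound follows from the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/s}$, valid on a Hölder ball over a cube. ∎

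### C.2 Proof of Theorem 3

Let $g=h_0$ or $g=\phi(h_0,\cdot)$; in both cases $g$ lies in a fixed Hölder ball. Multiply it by a smooth cutoff $\zeta$ that equals one on $\mathcal X_1$ and is supported in the interior of $\mathcal X$. This does not change the smoothing bias

$$
D_u(b)=\int(\mathbf K_b*g-g)\,d\mu_u .
$$

We claim that

$$
\sup_u|D_u(b)|\le Cb^s,\qquad\mathbb ED_U(b)^2\le Cb^{2s+m}.
\tag{7}
$$

The first bound is the usual kernel estimate. The same estimate gives $\|g-\mathbf K_t*g\|_2\le Ct^s$. Taking $t$ to be a large multiple of $1/R$ yields

$$
\int_{|\xi|\ge R}|\mathcal Fg|^2\le CR^{-2s}.
\tag{8}
$$

Moreover $|1-\mathcal F\mathbf K_b(\xi)|\le C\min\{1,b|\xi|\}^{s+d}$. Assumption 5 and a sum over dyadic annuli give

$$
\mathbb ED_U(b)^2\le C\sum_{j\ge0}\min\{1,b2^j\}^{2s+2d}\,2^{-j(2s+m)}\le Cb^{2s+m}.
$$

By (7), Markov's inequality and (2), $|D_U(b)|\le Cr_n(\alpha)$ with probability at least $1-\alpha/4$.

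Assumption 3 gives $\|f_u\|_1\le C$ and $\|f_u\|_\infty\le Cb^{m-d}$, so $\|f_u\|_2^2\le Cb^{m-d}$. Apply (3) conditionally on $U$ and the pilot. The sampling error is at most $Cr_n(\alpha)$ with probability at least $1-\alpha/4$. This proves the claim for $L$.

For $\Gamma$ there is also a Taylor remainder. On the pilot event it is at most $Ca^{2s}$, which is $o(r_n^\circ)$ because $s>m/2$. ∎

### C.3 Proof of Theorem 4

Both parts use Plancherel's theorem in the slope:

$$
\int_{\mathbb R^d}\Big|\int F(x)e^{i\tau u_1'x}dx\Big|^2du_1=(2\pi/|\tau|)^d\|F\|_2^2 .
\tag{9}
$$

**Part 1.** Assumption 2 holds because $(d+1)/2>\sqrt{md}/2$. Work on the pilot event, and put $\Delta=h_0-\hat h$ and $h_t=\hat h+t\Delta$ for $0\le t\le1$.

*Localization.* Fix a small $\varrho\le\kappa/10$. Write $w$ as a finite sum of smooth weights supported in open balls $O\subset\mathcal X_1$ of radius $\varrho$. Cover $\mathcal U$ by finitely many balls $\tilde O$ of radius $\varrho$ centered in $\mathcal U$. By Assumption 6(b) and the Hölder continuity of $\nabla h_0$, on each $O\times\tilde O$ one of the following holds:

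- (i) $|h_0-c_u|\ge\kappa/4$;
- (ii) $\nu'(\nabla h_0-u_1)\ge\kappa/4$ for a fixed unit vector $\nu$.

The same holds for every $h_t$, with $\kappa/5$ in place of $\kappa/4$. For small $b$, pieces of type (i) contribute nothing to $f_u$ or to the errors below. It suffices to treat one piece of type (ii), whose weight we again call $w$. On each line parallel to $\nu$ we may use $y=h_t-c_u$ as a coordinate.

*Sampling error.* This change of variable gives $\|f_u\|_1\le C$ and $\|f_u\|_2^2\le C/b$. By (3), the sampling error is at most $Cr_n(\alpha)$ with probability at least $1-\alpha/4$.

*Linearization error.* Let $\dot K_b$ be the derivative of $K_b$. Taylor's formula gives

$$
V_u^b(h_0)-V_u^b(\hat h)-\int f_u\Delta=\int_0^1(1-t)\int\dot K_b(h_t-c_u)\,\Delta^2w\,dx\,dt .
$$

On each line the inner integral is $\int\dot K_b(y)F(y)dy$, where $F=\Delta^2w/\partial_\nu(h_t-c_u)$ is extended by zero. For $|y|\le b$,

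$$
|F(y)-F(0)|\le C\big(a^{2s-1}b+a^{2s}b^{\min\{s-1,1\}}\big).
$$

We have $\int\dot K_b=0$, $\int|\dot K_b|\le C/b$ and $s>3/2$. The linearization error is therefore at most $C(a^{2s-1}+a^{2s}b^{-1/2})$. The first term is $o(r_n^\circ)$ because $s>(d+1)/2$. The second is $o((nb)^{-1/2})$ because $s>d/2$.

*Smoothing bias.* It remains to prove (7) for $D_u(b)=V_u^b(h_0)-V_u(h_0)$. On each line, the inverse of $h_0-c_u$ has bounded Hölder norm of order $s$. The line's contribution to $V_u(h_0)$ is a tail integral of $w$ evaluated at this inverse. Thus $V_u(h_0)$ is $s$-smooth in $u_0$, and $|D_u(b)|\le Cb^s$.

For fixed $u_1$, the Fourier transform of $D_u(b)$ in $u_0$ has modulus $|1-\mathcal FK(b\tau)|\,|W(\tau,u_1)|/|\tau|$, where

$$
W(\tau,u_1)=\int w(x)\,e^{-i\tau(h_0(x)-u_1'x)}dx .
$$

Let $\bar u$ be the center of $\tilde O$. We show that, for $|\tau|$ above a fixed constant,

$$
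\int_{|u_1-\bar u_1|\le\varrho}|W(\tau,u_1)|^2du_1\le C|\tau|^{2-2s-d}.
\tag{10}
$$

Put $g=\mathbf K_{1/|\tau|}*h_0$. On $O$ we have $|g-h_0|\le C|\tau|^{-s}$ and $\partial_\nu g-\nu'\bar u_1\ge\kappa/5$. We also have

$$
|\tau|^{-j}|\partial_\nu^{j+1}g|\le C|\tau|^{-\min\{j,s-1\}},\qquad 1\le j\le\lceil s\rceil.
$$

By (9), replacing $h_0$ by $g$ in $W$ causes an error that obeys (10).

After this replacement, integrate by parts $k=\lceil s\rceil$ times in the direction $\nu$. The result is a finite sum of terms

$$
\int A(x)\,(\partial_\nu g-\nu'u_1)^{-r}\,e^{-i\tau(g-u_1'x)}dx,\qquad r\le2k .
$$

Each $A$ is a constant multiple of $\tau^{-k}\,\partial_\nu^{j_0}w\prod_l\partial_\nu^{j_l+1}g$, where $j_l\ge1$ and $j_0+\sum_lj_l=k$. Hence $A$ does not depend on $u_1$, and $|A|\le C|\tau|^{1-s}$.

Expand the negative power in powers of $\nu'(u_1-\bar u_1)$. The series converges geometrically because $\varrho\le\kappa/10$. Applying (9) to each term and summing the $L^2$ norms proves (10).

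Bounded values of $\tau$ contribute $O(b^{2s+2d})$. Consequently,

$$
\int_{\tilde O}D_u(b)^2du\le Cb^{2s+2d}+C\int\min\{1,b|\tau|\}^{2s+2d}|\tau|^{-2s-d}d\tau\le Cb^{2s+d-1}.
$$

Since $U$ has a bounded density, (7) follows. Markov's inequality and (2) complete Part 1.

**Part 2.** Take $b=n^{-1/(2s+d)}$ and split the pilot half into five blocks. Let $\check h(x)$ be the median of the five values $\tilde I(\mathbf K_b(x-\cdot))$, and now put $\Delta=h_0-\check h$. By (6), each value has mean squared error at most $Cb^{2s}$ for $x\in\mathcal X_0$. Hence $\Pr(|\Delta(x)|>tb^s)\le Ct^{-6}$, and $\mathbb E\Delta(x)^4\le Cb^{4s}$.

With $f_u=K_b(\check h-c_u)w$, use the estimator

$$
V_u(\check h)+\hat I(f_u)-\int f_u\check h .
$$

Integration over $u_0$ gives $\mathbb E\|f_U\|_1\le C$ and $\mathbb E\|f_U\|_2^2\le C/b$. By Markov's inequality and (3), the sampling error is at most $Cr_n^\circ$ with probability at least $1-\alpha/2$.

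The remaining error is $D_u=V_u(\check h)+\int f_u\Delta-V_u(h_0)$. Its Fourier transform in $u_0$ is

$$
\int w\,e^{-i\tau(\check h-u_1'x)}\Big[\mathcal FK(b\tau)\,\Delta-\int_0^{\Delta}e^{-i\tau t}dt\Big]dx .
$$

The bracket is at most $C|\Delta|(b|\tau|)^d+|\tau|\Delta^2$ in modulus for $|\tau|\le1/b$, and at most $C|\Delta|$ otherwise. Use (9) for $|\tau|\ge1$ and the Cauchy–Schwarz inequality for $|\tau|<1$. This gives

$$
\begin{aligned}
\mathbb ED_U^2&\le C\int(1+|\tau|)^{-d}\Big[b^{2s}\min\{1,b|\tau|\}^{2d}+b^{4s}\tau^2\,1\{b|\tau|\le1\}\Big]d\tau\\
&\le Cb^{2s+m}+Cb^{4s}\big(b^{d-3}+\log(1/b)\big).
\end{aligned}
$$

Since $s>\max\{1,m/2\}$, this is $O(b^{2s+m})=O((r_n^\circ)^2)$. Markov's inequality completes the proof. ∎

### C.4 Proof of Corollary 2

By (7), the series $\sum_jj^{-2}2^{j(2s+m)}D_U(2^{-j})^2$, taken over large $j$, has finite expectation. Hence, for almost every $u$, $D_u(b)=O(b^{s+m/2}\log(1/b))$ along powers of two. The other errors in C.2 and in Part 1 of C.3 were bounded separately for each $u$. With $\alpha'=1/n$ they are $O_p(r_n^\circ\sqrt{\log n})$. ∎

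## D Proofs of the Results in Section 5

Write $\mu[\xi]=\mathcal F\mu(2\pi\xi)$ for $\xi\in\mathbb Z^d$.

### D.1 Proof of Theorem 5

**Upper bound.** Let $g[\xi]$ be the Fourier coefficients of $g=\zeta h_0$ on the unit torus. Let $A_0=\{|\xi|\le1\}$ and $A_j=\{2^{j-1}<|\xi|\le2^j\}$. As in (8), $\sum_{A_j}|g[\xi]|^2\le C2^{-2js}$.

For $2^{2js}\le n$, let $S_j$ consist of the $\lfloor n2^{-2js}\rfloor$ frequencies in $A_j$ with the largest $|\mu[\xi]|$, or of all of $A_j$ if it has fewer elements. Let $S$ be the union of these $O(\log n)$ sets. Use the real part of

$$
\sum_{\xi\in S}\tilde I(\zeta e^{-2\pi i\xi'x})\,\overline{\mu[\xi]}\,e^{2\pi i\xi'u}.
$$

The position has bounded support and bounded density. By Parseval's identity and (6), the mean squared error is at most a constant times

$$
\frac1n\sum_{\xi\in S}|\mu[\xi]|^2+\delta_n^2+\sum_{\xi\notin S}|\mu[\xi]|^2|g[\xi]|^2 .
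$$

Each $S_j$ contributes at most $\rho_n^2$ to the first term. On $A_j\setminus S_j$ we have $|\mu[\xi]|^2\le n\rho_n^2/\#S_j\le2\rho_n^22^{2js}$, so this set contributes $O(\rho_n^2)$ to the last term. The annuli with $2^{2js}>n$ contribute $O(1/n)$ in total, and $\rho_n^2\ge c_0^2/n$ by the choice $S=\{0\}$.

Thus $\mathcal E_n(\alpha)\le C(\rho_n\sqrt{\log n}+\delta_n)$. By Theorem 1, $\delta_n=o(\mathcal E_n(\alpha))$, so the second term can be dropped.

**Lower bound.** Take a maximizing pair $(R,S)$ in the definition of $\rho_n$, and replace $S$ by $S\cup(-S)$. Then $\#S\le2nR^{-2s}$ and $R\le n^{1/(2s)}$. Give $h$ independent $N(0,\varsigma^2)$ coefficients $Z$ in the real orthonormal trigonometric basis for $S$, where $\varsigma=c_2/\sqrt{n\log n}$.

By Bernstein's inequality for trigonometric polynomials, $\|h\|_\infty$ is at most twice its maximum over a grid of $CR^d$ points. Hence, with probability tending to one,

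$$
\|h\|_\infty\le C\varsigma\sqrt{\#S\,\log n}\le Cc_2R^{-s}.
$$

For small $c_2$, the same inequality then gives $h\in\Lambda_B^s$.

For each $u$ we have $L_u(h)=a_u'Z$, where $|a_u|^2=\sum_S|\mu[\xi]|^2\ge n\rho_n^2$. Apply Lemma 4 with $v=\varsigma a_u/(10|a_u|)$. The data divergence is $O(n\varsigma^2)=o(1)$, and the parameter moves by at least $c\rho_n/\sqrt{\log n}$. Integrate over $u$ and discard the event $h\notin\Lambda_B^s$. The remaining error probability is at least $2/5-o(1)>\alpha$. ∎

### D.2 Proof of Corollary 3

Suppose $\Psi\ge0$ is a trigonometric polynomial with frequencies in $S$, with $\Psi\le C$ everywhere and $\Psi\ge1$ on the support of $\mu$. The Cauchy–Schwarz inequality gives

$$
\sum_S|\mu[\xi]|^2\ge\frac{(\int\Psi\,d\mu)^2}{\|\Psi\|_2^2}\ge\frac{c}{\|\Psi\|_1}.
\tag{11}
$$

Fix a nonnegative Schwartz function $\psi$ with compactly supported Fourier transform and $\psi\ge1$ on $\{|x|\le\sqrt d\}$.

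**Part 1.** Let $x_0$ be in the support of $\mu$. Let $T$ be the identity along the plane and multiplication by $1/R$ in the normal directions. Take $\Psi$ to be the periodization of $\psi(T^{-1}(x-x_0))$. It is bounded and has $L^1$ norm $O(R^{m-d})$. It has $O(R^{d-m})$ frequencies, all of size $O(R)$.

With $R$ a small multiple of $n^{1/(2s+d-m)}$, (11) gives $\rho_n\ge cr_n^*$. Conversely, $\hat L_u$ with $b=n^{-1/(2s+d-m)}$ attains $r_n^*$. This uses only the first bound in (7), which does not need Assumption 5.

**Part 2.** For $1\le\lambda\le\sqrt R$, put

$$
N(\lambda,R)=\lambda\prod_{j=1}^d\min\{\lambda^j,R\},
$$

and let $t_l=l/\lambda$ for $0\le l\le\lambda$. The map $\xi\mapsto(\xi'\gamma^{(j)}(t))_{j\le d}$ is triangular with a constant nonzero diagonal. Choosing the coordinates of $\xi$ one at a time therefore gives, for each fixed $C_1$,

$$
\#\big\{\xi\in\mathbb Z^d:\ \text{for some }l,\ \ |\xi'\gamma^{(j)}(t_l)|\le C_1\min\{\lambda^j,R\}\ \text{ for all }j\big\}\le CN(\lambda,R).
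\tag{12}
$$

Also $N(\lambda,\lambda^k)=\lambda^{1+kd-k(k-1)/2}$ for $2\le k\le d$.

*Lower bound on $\rho_n$.* Let $R=\lambda^k$, and let $T_l$ have columns $\gamma^{(j)}(t_l)/\min\{\lambda^j,R\}$. Take $\Psi$ to be the periodization of

$$
\sum_l\psi\big(T_l^{-1}(x-\gamma(t_l))\big).
$$

By Taylor's formula, $\Psi\ge1$ on the curve. It is bounded because $\|T_l\|\le C/\lambda$, while the centers and their integer translates are $c/\lambda$-separated. Its $L^1$ norm is $O(\lambda^2/N)$. By (12) it has $O(N)$ frequencies, all of size $O(R)$.

Choose $\lambda$ so that $NR^{2s}$ is a small multiple of $n$. Then (11) gives $\rho_n^2\ge cN/(n\lambda^2)\ge cn^{-2\beta_k}$.

*Upper bound on $\rho_n$.* Put $H(\xi)=\min_t\max_j|\xi'\gamma^{(j)}(t)|^{1/j}$. The phase $\xi'\gamma$ is a polynomial of degree at most $d$. So $[0,1]$ splits into a bounded number of intervals, on each of which its derivative is monotone and $|\xi'\gamma^{(j)}|\ge H^j$ for one fixed $j$. Van der Corput's lemma (Stein, 1993, Ch. VIII, §1) bounds the oscillatory integral over such an interval by $C/H$. Hence $|\mu[\xi]|\le C\min\{1,1/H(\xi)\}$.

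If $|\xi|\le R$ and $H(\xi)\le\lambda$, Taylor's formula places $\xi$ in the set counted in (12). Group the frequencies by dyadic values of $H$ up to $\sqrt R$. The remaining ones have $H\ge\sqrt R/2$ and number at most $CR^d=CN(\sqrt R,R)$. Therefore

$$
\rho_n^2\le C\log n\ \sup_{1\le\lambda\le\sqrt R}\ \lambda^{-2}R^{-2s}\min\{1,NR^{2s}/n\}.
$$

We claim that $(NR^{2s})^{2\beta}\le\lambda^2R^{2s}$ throughout this range. In the coordinates $(\log\lambda,\log R)$, the rays $R=\lambda^k$, $2\le k\le d$, and the ray $\lambda=1$ cut the range into cones. The logarithms of both sides are linear on each cone, so it suffices to check the rays. On $R=\lambda^k$ the inequality says $\beta\le\beta_k$. On $\lambda=1$ it says $2\beta\le1$, which holds because $\beta_2<1/2$.

Since $\min\{1,y\}\le y^{2\beta}$, we conclude that $\rho_n^2\le Cn^{-2\beta}\log n$. Theorem 5 completes the proof. ∎
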